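# Killed random walks as test functions, $H^{-1}$ norm recovery, and stochastic variational physics-informed neural networks in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational physics-informed neural networks (SV-PINNs) replace the $H^{-1}$ norm of a residual by its mean square against a random test function. In their original form they need the Dirichlet eigenfunctions of the domain, and their quadrature analysis stops at dimension three. For every bounded open set in $\mathbb R^d$ and every resolution $\delta$, we construct a random test function whose stochastic norm converges to the $H^{-1}$ norm as $\delta\to0$. Its weak residual has an unbiased quadrature with at most two points on average. The variance is at most $C\log(d/\delta)$ times the mean square of the flux, with $C$ absolute. Given uniform points and distance queries, sampling takes expected time polynomial in $d$ and $1/\delta$.

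For Lipschitz, strongly monotone equations in divergence form with measurable coefficients, this yields a loss equivalent to the squared $H^1$ error, boundary mismatch included, up to a consistency term that vanishes with $\delta$. Consider a trial class with $P$ parameters, a Lipschitz parametrisation, and uniformly bounded values, gradients and fluxes. We prove that minimisers of the fully discrete loss are quasi-optimal, up to the consistency term and a tolerance $\varepsilon$, using $P\varepsilon^{-2}$ points up to logarithms. The dimension appears explicitly only in the logarithms, and the order $P\varepsilon^{-2}$ cannot be improved in general. Well-posed indefinite problems are covered on convex domains when the strong residuals are bounded.

## 1. Introduction

### 1.1. Background

Let $\Omega\subset\mathbb R^d$ be bounded and open, and write $Dv=(v,\nabla v)$. A second-order equation in divergence form is specified by its *flux* $F_v=a(\cdot,Dv)$. A function $u$ with the prescribed boundary values is a weak solution when
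$$R_u(\varphi):=\frac1{|\Omega|}\int_\Omega F_u\cdot D\varphi\,dx=0\qquad\text{for all }\varphi\in H^1_0(\Omega).$$
In a well-posed problem, the $H^1$ error of a candidate $v$ is measured by the dual norm $\|R_v\|_{-1}$ together with the trace norm of the boundary mismatch. Both norms are nonlocal. They cannot be sampled in the way that a physics-informed neural network (PINN) samples a strong residual.

Marcondes [15] showed that the first of them is an expectation. Let $(\lambda_j,\phi_j)$ be the Dirichlet eigenpairs of $\Omega$, and let $w_j$ be independent with mean zero and unit variance. Then
$$\mathbb E\Big|R\Big(\sum_j(1+\lambda_j)^{-1/2}w_j\phi_j\Big)\Big|^2=\|R\|_{-1}^2 .\tag{1.1}$$
SV-PINNs minimise an empirical version of the left-hand side.

Neural networks are most attractive where meshes are unavailable, and there (1.1) does not yet give a method. The eigenfunctions must be computed, and the residual must be integrated against a rough field. The quadrature estimate in [15, Theorem 5.1] concerns one fixed network on the cube with $d\le3$, and boundary data are penalised in $L^2(\partial\Omega)$. That paper names the spectral decomposition, second derivatives and the curse of dimensionality among its limitations, and leaves open an error bound for the trained network.

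We ask whether the weak norms can be sampled on any domain, in any dimension, with about as many evaluations of the equation as ordinary Monte Carlo integration.

### 1.2. Killed random walks and a fully discrete loss

Our test function $\Phi$ is a multiple of the transition density of a Gaussian random walk. The walk starts at a uniform point, runs for a random time, and is killed at distance $\delta$ from the boundary. It comes with a random quadrature
$$\Lambda(F)=\sum_i\beta_i\cdot F(y_i),\qquad \beta_i\in\mathbb R^{1+d},$$
whose points and weights depend only on $\Omega$ and $\delta$. Given $\Phi$, the quadrature is unbiased for the weak residual of $F$ against $\Phi$. We prove (cf. Theorem 4.1) that
$$\mathbb E\,\#\{y_i\}\le2,\qquad \big(\mathbb E|\Lambda(F)|^k\big)^{1/k}\le Ck^2\sqrt{\log(d/\delta)}\;\|F\|_k\quad(k\ge2).\tag{1.2}$$
Here $\|\cdot\|_k$ is the $L^k$ norm for the uniform probability on $\Omega$. The constant is absolute, and no regularity of $F$ or $\Omega$ is assumed.

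Let $\Lambda,\Lambda'$ be two such quadratures, independent given $\Phi$. Let $g\in H^1(\Omega)$ carry the boundary data, put $G_v=D(v-g)$, and let $x$ be uniform in $\Omega$. Our loss is
$$J(v)=\mathbb E\Big[\Lambda(F_v)\Lambda'(F_v)+|G_v(x)|^2-\Lambda(G_v)\Lambda'(G_v)\Big].\tag{1.3}$$
As $\delta\to0$, the first term converges to $\|R_v\|_{-1}^2$. The other two together converge to the squared trace norm of $v-g$. One sample uses $v$ and its first derivatives at no more than five points on average.

### 1.3. Related work

The closest work is [15]. The deep Fourier residual method [21] evaluates the same norm deterministically, and its authors point out that it is restricted to rectangles and suffers from the curse of dimensionality. Variational PINNs [13] and their robust versions [19, 22] use finite-dimensional test spaces, typically built on a mesh. Adversarial methods [16, 23] avoid the mesh by training the test function, which leads to a minimax problem.

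Generalisation bounds without a curse of dimensionality are known for the deep Ritz method [14], which needs an energy. First-order least squares [6] has a pointwise interior loss but must also approximate the flux. Randomised strong residuals [11], losses built from the diffusion associated with the operator [10], and random differences of test functions [5] also target high dimensions. We are not aware of an earlier operator-independent estimator of the weak norms that satisfies (1.2) on all domains.

Several of our tools are classical:

- Square functions and $L^p$ gradient bounds for semigroups go back to Stein [20]; see [7] for random walks.
- Differentiating a transition density by Gaussian integration by parts is the idea behind Bismut-type formulae [8].
- Multiplying two conditionally independent estimates to remove the bias of a square is the double sampling of [1].
- Our thinning step is the Russian roulette of Monte Carlo simulation.
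- Supplementing a discrete $H^{-1}$ norm by a term acting on unresolved scales is an idea of [4].

### 1.4. Main contributions

- On every bounded open set, we construct a random test function that uses no eigenfunctions and recovers both the $H^{-1}$ norm and the trace norm as $\delta\to0$ (Proposition 3.1).
- For Lipschitz, strongly monotone equations and small $\delta$, we show that $J(v)^{1/2}$ is equivalent to $\|v-u\|_{H^1}$ for all $v\in H^1(\Omega)$, up to a consistency term independent of $v$ (Theorem 3.2). The coefficients may be measurable, non-symmetric and nonlinear.
- We prove the quadrature bounds (1.2) (Theorem 4.1).
- For bounded, Lipschitz-parametrised trial classes with $P$ parameters, we bound the error of the trained function using $P\varepsilon^{-2}$ points up to logarithms (Theorem 5.1). This covers the equations above, and also stable indefinite equations with bounded strong residuals on convex domains. No algorithm based on point values improves this order in general (Proposition 5.4).

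### 1.5. Comments

Two facts are behind (1.2). First, the gradient of a Gaussian density contains a vector $z$ of length about $\sqrt d$. When the starting point is uniform, the joint law of $z$ and the end point is dominated by a product law, so $z\cdot F$ is only of the size of $|F|$.

Second, the boundary enters only through the survival probability of a random walk bridge. The squared gradient of this probability satisfies a telescoping bound that involves neither the dimension nor the geometry (Lemma 4.2).

Our results concern the loss and its discretisation. We do not prove that a given network approximates the solution well, or that an optimiser finds a minimiser. Both errors appear explicitly in Theorem 5.1.

### 1.6. Paper structure

Section 2 fixes the setting. Section 3 constructs the test function and proves the error equivalence. Section 4 constructs the quadrature, and Section 5 analyses the empirical loss. Section 6 discusses limitations. The results that we quote are stated in Appendix A.

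## 2. Sobolev spaces and fluxes in arbitrary domains

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, bounded and open. The letters $c,C$ denote positive *absolute* constants, which may change from line to line. We normalise by the volume of $\Omega$:
$$\langle f,f'\rangle=\frac1{|\Omega|}\int_{\mathbb R^d}f\cdot f'\,dx,\qquad \|f\|_k^k=\frac1{|\Omega|}\int_{\mathbb R^d}|f|^k\,dx,\qquad \|v\|_{H^1}=\|Dv\|_2 .$$
Fields defined on a subset of $\mathbb R^d$ are extended by zero. For a random variable $Y$ we write $\|Y\|_{L^k}=(\mathbb E|Y|^k)^{1/k}$. Clipping at level $s$ is denoted by $T_s(r)=\max(-s,\min(r,s))$.

Let $\mathcal H=L^2(\Omega;\mathbb R^{1+d})$. Each $F\in\mathcal H$ defines a functional $R_F(\varphi)=\langle F,D\varphi\rangle$ on $H^1_0(\Omega)$. If $\Pi_0$ is the orthogonal projection of $\mathcal H$ onto $DH_0^1(\Omega)$, then
$$\|R_F\|_{-1}=\|\Pi_0F\|_2,\qquad \operatorname{dist}(v,H^1_0)^2=\|Dv\|_2^2-\|\Pi_0Dv\|_2^2\quad (v\in H^1(\Omega)).\tag{2.1}$$
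Distances between functions are taken in $H^1$. We call $\operatorname{dist}(v,H_0^1)$ the *trace norm* of $v$. On a Lipschitz domain it is equivalent to the $H^{1/2}(\partial\Omega)$ norm.

The equation is given by a Borel map $a:\Omega\times\mathbb R^{1+d}\to\mathbb R^{1+d}$ such that
$$|a(x,\zeta)-a(x,\zeta')|\le|\zeta-\zeta'|,\qquad a(\cdot,0)\in\mathcal H .\tag{2.2}$$
After division by a constant, this includes every linear equation in divergence form with bounded coefficients and data in $H^{-1}(\Omega)$. Fix $g\in H^1(\Omega)$ and put
$$F_v=a(\cdot,Dv),\qquad R_v=R_{F_v},\qquad G_v=D(v-g).$$
We assume that $u\in g+H_0^1(\Omega)$ satisfies $R_u=0$. The equation is *strongly monotone* with constant $\alpha\in(0,1]$ if
$$\langle F_v-F_{v'},D(v-v')\rangle\ge\alpha\|v-v'\|_{H^1}^2\qquad\text{for all }v,v'\in g+H_0^1(\Omega).\tag{2.3}$$

Consistency will be measured with the following class.

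**Definition 2.1.** For $K>0$, let $\mathcal W_K$ be the set of $K$-Lipschitz functions $w$ on $\mathbb R^d$ that vanish outside $\Omega$ and satisfy
$$|\langle Dw,D\varphi\rangle|\le K\|\varphi\|_\infty$$
for every Lipschitz $\varphi$ vanishing outside $\Omega$. We set $\sigma_K=\operatorname{dist}(u-g,\mathcal W_K)$.

The displayed condition holds if $w-\Delta w$ has normalised $L^1(\Omega)$ norm at most $K$. We have $\mathcal W_K\subset H^1_0(\Omega)$, and every function in $C_c^\infty(\Omega)$ belongs to some $\mathcal W_K$. Hence $\sigma_K\to0$ as $K\to\infty$ on every domain.

## 3. Stochastically weak norms from killed random walks

### 3.1. The random test function

Fix $\delta\in(0,1/2]$ and put
$$h=\frac{\delta^2}{32\,(d+8\log(1/\delta))},\qquad \ell=\int_0^\infty\frac{e^{-2t}}{t+h}\,dt .$$
Then $1\le\ell\le C\log(d/\delta)$.

Let $\Omega_\delta$ be the set of points at distance more than $\delta$ from $\mathbb R^d\setminus\Omega$, and let $\chi$ be its indicator. Let $q_t(y)=(4\pi t)^{-d/2}e^{-|y|^2/4t}$ and $Q\psi=q_h*\psi$. On $L^2(\Omega_\delta)$ define
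$$A=\chi Q\chi,\qquad B=(I-A)/h .$$
The operator $A$ is self-adjoint, preserves positivity, and contracts every $L^k$. The same holds for $e^{-tB}$.

Let $(X_j)$ be the random walk whose steps have density $q_h$. For $n\ge1$ define
$$S_n(x,y)=\mathbb P\big(X_0,\dots,X_{n-1}\in\Omega_\delta\mid X_0=x,\ X_n=y\big),\qquad p_n(x,y)=q_{nh}(y-x)\,S_n(x,y).$$
Thus $p_1(x,y)=\chi(x)q_h(y-x)$ and $p_n(\cdot,y)=A^{n-1}p_1(\cdot,y)$.

Draw $x$ uniformly in $\Omega$. Independently, draw $t>0$ with density $e^{-2t}/(\ell(t+h))$, and put $\tau=t+h$. The random test function is
$$\Phi(y)=|\Omega|\sqrt{2\ell\tau}\,\sum_{n\ge1}e^{-t/h}\frac{(t/h)^{n-1}}{(n-1)!}\,p_n(x,y).\tag{3.1}$$
It is smooth on $\mathbb R^d$. It does not vanish exactly on $\partial\Omega$, and Proposition 3.1(i) accounts for the defect. For $F\in\mathcal H$ define
$$\|F\|_\Phi^2=\mathbb E\langle F,D\Phi\rangle^2,\qquad [F]^2=\|F\|_2^2-\|F\|_\Phi^2 .$$

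**Proposition 3.1.** *Let $F\in\mathcal H$, $w\in\mathcal W_K$ and $v\in H^1(\Omega)$.*

*(i) $\|F\|_\Phi\le\|F\|_2$ and $\|F\|_\Phi\le\|R_F\|_{-1}+C\delta\|F\|_2$.*

*(ii) $[Dw]^2\le5K^2\delta$.*

*(iii) As $\delta\to0$, $\|F\|_\Phi\to\|R_F\|_{-1}$ and $[Dv]\to\operatorname{dist}(v,H_0^1)$.*

*Proof.* Put $r_F(x)=\int F(y)\cdot D_yp_1(x,y)\,dy$. For integrable $\psi$ vanishing outside $\Omega_\delta$,
$$\langle r_F,\psi\rangle=\langle F,DQ\psi\rangle,\qquad\text{and}\qquad \langle F,D\Phi\rangle=\sqrt{2\ell\tau}\,(e^{-tB}r_F)(x).\tag{3.2}$$
By the spectral theorem,
$$\|F\|_\Phi^2=\int_0^\infty2e^{-2t}\|e^{-tB}r_F\|_2^2\,dt=\langle r_F,(I+B)^{-1}r_F\rangle=\sup_{\psi\in L^2(\Omega_\delta)}\big\{2\langle F,DQ\psi\rangle-\mathcal E(\psi)\big\},\tag{3.3}$$
where $\mathcal E(\psi)=\|\psi\|_2^2+h^{-1}\langle\psi,\psi-Q\psi\rangle$. The Fourier multiplier of $Q$ is $e^{-h|\omega|^2}$, and $se^{-2s}\le1-e^{-s}\le s$ for $s\ge0$. Therefore
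$$\|DQ\psi\|_2^2\le\mathcal E(\psi)\le\|D\psi\|_2^2,\tag{3.4}$$
where the upper bound requires $\psi\in H^1(\mathbb R^d)$. By (3.3) and (3.4), $\|F\|_\Phi\le\|F\|_2$.

*Second inequality in (i).* Let $Z$ have density $q_h$. Since $\mathbb Ee^{|Z|^2/8h}=2^{d/2}$, the choice of $h$ gives
$$\mathbb P(|Z|>\delta/2)\le e^{-d/2}\delta^8 .$$
By Cauchy–Schwarz,
$$\int_{|y|>\delta/2}|\nabla q_h|\,dy\le\Big(\frac d{2h}\Big)^{1/2}e^{-d/4}\delta^4\le C\delta .$$

Choose a $(4/\delta)$-Lipschitz cutoff $0\le\vartheta\le1$ that is $0$ within distance $\delta/4$ of $\mathbb R^d\setminus\Omega$ and $1$ beyond distance $\delta/2$. Where $\vartheta\ne1$, the convolution $Q\psi$ involves only the part of $q_h$ outside the ball of radius $\delta/2$. Young's inequality then gives
$$\|D((1-\vartheta)Q\psi)\|_2\le C\delta\|\psi\|_2 .$$
Since $\vartheta Q\psi\in H_0^1(\Omega)$, $\|\psi\|_2^2\le\mathcal E(\psi)$ and $\|R_F\|_{-1}\le\|F\|_2$, we get
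$$\langle F,DQ\psi\rangle\le\big(\|R_F\|_{-1}+C\delta\|F\|_2\big)\,\mathcal E(\psi)^{1/2}.$$
Inserting this into (3.3) proves (i).

*Proof of (ii).* We first show that
$$|\langle Dw,D\varphi\rangle|\le2K\|\varphi\|_\infty\tag{3.5}$$
for every bounded Lipschitz $\varphi$ on $\mathbb R^d$, with no boundary condition. For $s>0$, Definition 2.1 gives
$$\|\nabla T_sw\|_2^2\le\langle Dw,DT_sw\rangle\le Ks .$$
The function $\vartheta_s=\min(|w|/s,1)$ vanishes outside $\Omega$, and
$$\langle\vartheta_sDw,D\varphi\rangle=\langle Dw,D(\vartheta_s\varphi)\rangle-\langle\varphi\nabla w,\nabla\vartheta_s\rangle .$$
The first term on the right is at most $K\|\varphi\|_\infty$ in absolute value. The second is at most $s^{-1}\|\nabla T_sw\|_2^2\|\varphi\|_\infty\le K\|\varphi\|_\infty$. Since $Dw=0$ almost everywhere on $\{w=0\}$, letting $s\to0$ gives (3.5).

Now take $\psi=w-T_{K\delta}w$. It vanishes outside $\Omega_\delta$, and $\mathcal E(\psi)\le\|Dw\|_2^2$ by (3.4). Moreover,
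$$\|w-Q\psi\|_\infty\le\|w-Qw\|_\infty+K\delta\le K\sqrt{2hd}+K\delta\le\tfrac54K\delta .$$
By (3.3) and (3.5),
$$[Dw]^2\le2\|Dw\|_2^2-2\langle Dw,DQ\psi\rangle=2\langle Dw,D(w-Q\psi)\rangle\le5K^2\delta .$$

*Proof of (iii).* By (i), $\|F\|_\Phi^2=\langle F,\Pi F\rangle$ for a self-adjoint operator $0\le\Pi\le I$ on $\mathcal H$. If $\Pi_0F=0$, then $\Pi F\to0$ by (i). If $F\in DC_c^\infty(\Omega)$, then $(I-\Pi)F\to0$ by (ii), and this extends to $DH_0^1(\Omega)$ by density. Thus $\Pi\to\Pi_0$ strongly, and (2.1) concludes the proof. ∎

Both $\|\cdot\|_\Phi$ and $[\,\cdot\,]$ are Hilbert seminorms bounded by $\|\cdot\|_2$. Applying Cauchy–Schwarz separately to $\Pi$ and $I-\Pi$ gives
$$\langle F,G\rangle\le\|F\|_\Phi\|G\|_2+\|F\|_2\,[G]\qquad(F,G\in\mathcal H).\tag{3.6}$$
From (i) and (2.1) we also obtain
$$\operatorname{dist}(v,H_0^1)\le[Dv]+C\sqrt\delta\,\|v\|_{H^1}\qquad(v\in H^1(\Omega)).\tag{3.7}$$

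### 3.2. Error equivalence with inhomogeneous boundary conditions

Define
$$J(v)=\|F_v\|_\Phi^2+[G_v]^2,\qquad v\in H^1(\Omega).$$
Theorem 4.1 will show that this agrees with (1.3). The term $[G_v]$ penalises the boundary mismatch. It also penalises oscillations that $\Phi$ does not resolve, so the next result needs no smoothness of $v$.

**Theorem 3.2.** *Assume (2.2). For all $v\in H^1(\Omega)$ and $K>0$,*
$$J(v)^{1/2}\le\sqrt2\,\|v-u\|_{H^1}+J(u)^{1/2},\qquad J(u)^{1/2}\le C\delta\|F_u\|_2+\sigma_K+3K\sqrt\delta .\tag{3.8}$$
*In particular, $J(u)\to0$ as $\delta\to0$. There is an absolute constant $c_0\in(0,1/2]$ such that, if (2.3) holds and $\delta\le c_0\alpha^2$, then*
$$\frac\alpha9\,\|v-u\|_{H^1}\le J(v)^{1/2}+J(u)^{1/2}\qquad\text{for all }v\in H^1(\Omega).\tag{3.9}$$

*Proof.* Put $e=v-u$ and $E=F_v-F_u$, so that $\|E\|_2\le\|e\|_{H^1}$. Let
$$\Gamma=(\|E\|_\Phi^2+[De]^2)^{1/2}\le\sqrt2\,\|e\|_{H^1}.$$
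The triangle inequality gives $|J(v)^{1/2}-\Gamma|\le J(u)^{1/2}$, which proves the first part of (3.8). The second part follows from Proposition 3.1(i)–(ii), because $R_u=0$.

For (3.9), write $e=e_0+e_1$, where $e_0$ is the $H^1$-orthogonal projection of $e$ onto $H_0^1(\Omega)$. Let $E_0=F_{u+e_0}-F_u$. By (2.2), $\|E-E_0\|_2\le\|e_1\|_{H^1}$ and $\|E_0\|_2\le\|e\|_{H^1}$. Hence, by (2.3),
$$\langle E,De\rangle=\langle E_0,De_0\rangle+\langle E-E_0,De\rangle+\langle E_0,De_1\rangle\ge\alpha\|e\|_{H^1}^2-3\|e_1\|_{H^1}\|e\|_{H^1}.$$
Bounding the left-hand side by (3.6), and $\|e_1\|_{H^1}$ by (3.7), we find
$$\alpha\|e\|_{H^1}\le\|E\|_\Phi+4[De]+C\sqrt\delta\,\|e\|_{H^1}.$$
For small $c_0$ the last term is at most $\frac\alpha2\|e\|_{H^1}$. Thus $\alpha\|e\|_{H^1}\le2\sqrt{17}\,\Gamma\le9\Gamma$, and (3.9) follows. ∎

## 4. A quadrature with two points on average

### 4.1. Sampling the points and weights

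Conditionally on $X_0=x$ and $X_n=y$, the last interior point of the bridge is
$$X_{n-1}=x+\tfrac{n-1}n(y-x)+\sqrt{2h\tfrac{n-1}n}\;\xi ,\tag{4.1}$$
with $\xi$ standard Gaussian in $\mathbb R^d$. Let $\mathbf I$ be the indicator that $X_0,\dots,X_{n-1}\in\Omega_\delta$. For $n\ge2$, the Markov property gives $\mathbb E[\mathbf I\mid\xi]=\chi(X_{n-1})S_{n-1}(x,X_{n-1})$. Differentiating the Gaussian density of (4.1) in $y$ therefore yields
$$S_n(x,y)=\mathbb E\,\mathbf I,\qquad \nabla_yS_n(x,y)=\sqrt{\frac{n-1}{2hn}}\;\mathbb E[\mathbf I\,\xi].\tag{4.2}$$
This also holds for $n=1$, when the gradient is zero.

Given the pair $(x,t)$ that defines $\Phi$, put $m=\lceil d\tau/h\rceil$. Repeat the following steps $m$ times independently.

1. Draw $n=1+\mathrm{Poisson}(t/h)$ and a standard Gaussian $z\in\mathbb R^d$. Set $y=x+\sqrt{2nh}\,z$.
2. Draw $m$ independent $n$-step bridges from $x$ to $y$, with variables $(\mathbf I_j,\xi_j)$ as above. Set
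$$\hat S=\frac1m\sum_j\mathbf I_j,\qquad U=\sqrt{\frac{\tau(n-1)}{2hn}}\;\frac1m\sum_j\mathbf I_j\xi_j,\qquad b=\Big(\sqrt\tau\,\hat S,\ U-\sqrt{\frac\tau{2nh}}\,\hat Sz\Big).$$
3. Put $\nu=\min(m,1+|U|^2)$. Keep the point $y$ with probability $\nu/m$, and give it the weight $\beta=\sqrt{2\ell}\,b/\nu$.

Define $\Lambda(F)=\sum\beta\cdot F(y)$ and $|\Lambda|=\sum|\beta|$, where the sums run over the points that were kept. The equation is evaluated only at these points. Points outside $\Omega$ contribute zero to $\Lambda(F)$.

**Theorem 4.1.** *For every bounded open $\Omega\subset\mathbb R^d$ and $\delta\in(0,1/2]$, the following hold.*

*(i) $\mathbb E[\Lambda(F)\mid x,t]=\langle F,D\Phi\rangle$ for all $F\in\mathcal H$.*

*(ii) The expected number of points kept is at most $2$, and $\mathbb E|\Lambda|\le C\sqrt{\ell d}$.*

*(iii) $\|\Lambda(F)\|_{L^k}\le Ck^2\sqrt\ell\,\|F\|_k$ for all $k\ge2$ and $F\in L^k(\Omega;\mathbb R^{1+d})$.*

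*(iv) Sampling $\Lambda$ takes one uniform point of $\Omega$ and, on average, at most $Cd^3h^{-3}$ arithmetic operations, scalar random draws and tests of membership in $\Omega_\delta$.*

### 4.2. Bounds independent of the domain

Before proving Theorem 4.1, we establish two lemmas. The first controls the effect of the boundary on the weights.

**Lemma 4.2.** *For the walk started at any $x$,*
$$2h\sum_{n\ge1}\mathbb E\,|\nabla_yS_n(x,X_n)|^2\le1 .$$

*Proof.* Fix $n\ge2$, condition on $X_n=y$, and put $f=\chi(X_{n-1})S_{n-1}(x,X_{n-1})$. The variables $1,\xi^{(1)},\dots,\xi^{(d)}$, where $\xi^{(i)}$ are the coordinates of $\xi$, are orthonormal. By (4.2) and Bessel's inequality,
$$2h|\nabla_yS_n(x,y)|^2\le|\mathbb E[f\xi]|^2\le\mathbb Ef^2-S_n(x,y)^2 .$$
Averaging over $X_n$ and using $\chi\le1$ gives
$$2h\,\mathbb E|\nabla_yS_n(x,X_n)|^2\le\mathbb ES_{n-1}(x,X_{n-1})^2-\mathbb ES_n(x,X_n)^2 .$$
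The sum telescopes, $S_1\le1$, and the term with $n=1$ is zero. ∎

The second lemma bounds the exact weak residual.

**Lemma 4.3.** *For $k\ge2$, $\ \|\langle F,D\Phi\rangle\|_{L^k}\le Ck^{3/2}\sqrt\ell\,\|F\|_k$.*

*Proof.* Let $k'=k/(k-1)$ and fix $t$. By Theorem A.1 and Cauchy's estimate, the norm of $Be^{-tB}$ on $L^{k'}$ is at most $1/(t\sin(\pi/k))\le k/(2t)$. It is also at most $2/h$. Hence it is at most $2k/\tau$.

Take $\varphi\in L^{k'}(\Omega_\delta)$ of norm one and put $\psi=e^{-tB}\varphi$. For a standard Gaussian $\xi$, define
$$V_\pm(y,\xi)=\tfrac12\big(\psi(y+\sqrt{2h}\,\xi)\pm\psi(y-\sqrt{2h}\,\xi)\big).$$
We take $L^{k'}$ norms of $V_\pm$ jointly in $(y,\xi)$. Then $\|V_+\pm V_-\|_{k'}=\|\psi\|_{k'}$. Jensen's inequality gives $\|V_+\|_{k'}\ge\|Q\psi\|_{k'}\ge\|A\psi\|_{k'}$. By Theorem A.2,
$$\frac{\|V_-\|_{k'}^2}{k-1}\le\|\psi\|_{k'}^2-\|A\psi\|_{k'}^2\le2h\|\psi\|_{k'}\|B\psi\|_{k'}\le\frac{4hk}\tau .$$

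Now $\nabla Q\psi(y)=(2h)^{-1/2}\,\mathbb E[V_-(y,\xi)\xi]$. The component of $\xi$ in any fixed direction has $L^k$ norm at most $\sqrt k$. Applying Hölder's inequality in the direction of $\nabla Q\psi(y)$ gives
$$\|\nabla Q\psi\|_{k'}^2\le\frac k{2h}\|V_-\|_{k'}^2\le\frac{2k^3}\tau .$$
By (3.2), $\langle e^{-tB}r_F,\varphi\rangle=\langle F,DQ\psi\rangle$. Taking the supremum over $\varphi$,
$$\sqrt\tau\,\|e^{-tB}r_F\|_k\le\big(\sqrt\tau+\sqrt2\,k^{3/2}\big)\|F\|_k .$$
Finally, $\mathbb Ee^t\le C$, so $\|\sqrt\tau\|_{L^k}\le C\sqrt k$. The lemma follows from (3.2). ∎

*Proof of Theorem 4.1.* (i) Given $(x,t,n)$, the point $y$ has density $q_{nh}(y-x)$, whose logarithmic gradient is $-z/\sqrt{2nh}$. By (4.2),
$$\mathbb E[b\mid x,t,n,y]=\sqrt\tau\,\frac{D_yp_n(x,y)}{q_{nh}(y-x)} .$$
Step 3 gives $\mathbb E[\Lambda(F)\mid x,t]=\sqrt{2\ell}\;\mathbb E[b\cdot F(y)\mid x,t]$. By (3.1), this equals $\langle F,D\Phi\rangle$.

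(ii) The expected number of points kept is $\mathbb E\nu\le1+\mathbb E|U|^2$. By (4.2) and the independence of the bridges,
$$\mathbb E\big[|U|^2\mid x,t,n,y\big]\le\tau|\nabla_yS_n(x,y)|^2+\frac{\tau d}{2hm}\le\tau|\nabla_yS_n(x,y)|^2+\frac12 .$$
The density of $t$ multiplied by $\tau$ is at most $1/\ell$. Each Poisson weight in (3.1) has integral $h$ over $t\in(0,\infty)$. Lemma 4.2 therefore gives
$$\mathbb E|U|^2\le\frac1{2\ell}+\frac12\le1 .$$

Next, let $Y$ be Poisson with mean $\mu$. For integers $j\ge1$,
$$\mathbb E(Y+1)^{-j}\le j!\;\mathbb E\frac1{(Y+1)\cdots(Y+j)}\le j!\,\mu^{-j}.$$
Treating $t\le h$ and $t>h$ separately, we obtain $\mathbb E(\tau/nh)^j\le2^jj!$, and hence
$$\big\|\sqrt{\tau/nh}\big\|_{L^k}\le C\sqrt k .\tag{4.3}$$
It follows that $\mathbb E|\Lambda|=\sqrt{2\ell}\,\mathbb E|b|\le C\sqrt{\ell d}$.

(iii) Write $F=(F^0,F^1)$, with $F^1$ taking values in $\mathbb R^d$. Given $(x,t)$, we have $\Lambda(F)=\sqrt{2\ell}\sum_{i\le m}Y_i$ with independent, identically distributed $Y_i$. Since $\nu\ge1$ and $|U|/\sqrt\nu\le1+|U|/\sqrt m$, for every $j\ge2$,
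$$\sum_i\mathbb E\big[|Y_i|^j\mid x,t\big]=\mathbb E\big[|b\cdot F(y)|^j\nu^{1-j}\mid x,t\big]\le\mathbb E[W^j\mid x,t],$$
where
$$W=\Big(\sqrt\tau+1+\frac{|U|}{\sqrt m}\Big)|F(y)|+\sqrt{\frac\tau{nh}}\;|z\cdot F^1(y)| .$$
Applying Theorem A.3 conditionally on $(x,t)$ and then averaging gives
$$\|\Lambda(F)-\langle F,D\Phi\rangle\|_{L^k}\le Ck\sqrt\ell\,\|W\|_{L^k}.\tag{4.4}$$

It remains to bound $W$. The point $x$ is uniform and independent of $(t,n,z)$. Conditionally on these three variables, $y$ therefore has density at most $1/|\Omega|$. Consequently $\mathbb E[|F(y)|^k\mid t,n]\le\|F\|_k^k$, and
$$\mathbb E\big[|z\cdot F^1(y)|^k\mid t,n\big]\le\frac1{|\Omega|}\int\mathbb E_z|z\cdot F^1(y')|^k\,dy'\le k^{k/2}\|F\|_k^k .$$
Also, $|U|/\sqrt m\le d^{-1/2}m^{-1}\sum_j|\xi_j|$. Given $(x,t,n,z)$, this has $L^k$ norm at most $\sqrt k$. Together with (4.3), these bounds give $\|W\|_{L^k}\le Ck\|F\|_k$. Now (4.4) and Lemma 4.3 prove (iii).

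(iv) The procedure simulates $m^2$ bridges of mean length $\tau/h$, and each step costs $O(d)$. Since $\mathbb E\tau^3\le C$, the bound follows. ∎

**Remark 4.4.** Let $\Lambda,\Lambda'$ be independent given $(x,t)$. Part (i) gives $\mathbb E\Lambda(F)\Lambda'(F)=\|F\|_\Phi^2$, which proves (1.3). Suppose that $v$ is fixed and $\|F_v\|_4,\|G_v\|_4\le M$. By part (iii), an average of $N$ samples estimates $J(v)$ without bias and with standard deviation at most $CM^2\log(d/\delta)/\sqrt N$. Under the assumptions of Theorem 3.2, this is a two-sided a posteriori error estimator, up to the consistency term.

## 5. Empirical approximation of the loss

### 5.1. Convergence of SV-PINNs

Let $\{v_\theta:\theta\in\Theta\}\subset H^1(\Omega)$ be a trial class, where $\Theta$ is any nonempty subset of $[-1,1]^P$. The trial functions need not satisfy the boundary condition. Write $F_\theta,G_\theta,R_\theta$ for the objects associated with $v_\theta$. We assume that there are $M,K\ge1$ such that, at every point of $\Omega$,
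$$|F_\theta|\le M,\qquad|G_\theta|\le M,\qquad|Dv_\theta-Dv_{\theta'}|\le K|\theta-\theta'|_\infty\qquad(\theta,\theta'\in\Theta).\tag{5.1}$$

Draw $N$ independent copies $(x_j,\Lambda_j,\Lambda_j')$ of $(x,\Lambda,\Lambda')$, and keep them fixed during training. For a clipping level $\kappa$, the empirical loss is
$$\mathcal L(\theta)=\frac1N\sum_{j=1}^N\Big(T_\kappa(\Lambda_jF_\theta)\,T_\kappa(\Lambda_j'F_\theta)+|G_\theta(x_j)|^2-T_\kappa(\Lambda_jG_\theta)\,T_\kappa(\Lambda_j'G_\theta)\Big).\tag{5.2}$$
It uses at most $5N$ points on average.

**Theorem 5.1.** *Assume (2.2), (5.1), and one of the following, with $\alpha\in(0,1]$.*

*(A) $\Omega$ is any bounded open set, and the equation satisfies (2.3).*

*(B) $\Omega$ is convex, each $R_\theta$ is given by a function bounded by $K$, and*
$$\alpha\|v_\theta-u\|_{H^1}\le\|R_\theta\|_{-1}+\operatorname{dist}(v_\theta-g,H_0^1)\qquad(\theta\in\Theta).$$

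*For $\varepsilon,\gamma\in(0,1/2]$, and a suitable absolute constant $C_0$, put*
$$\lambda=\log\frac{dKM}{\alpha\varepsilon\gamma},\qquad\delta=c_0\Big(\frac{\alpha^2\varepsilon}{dKM}\Big)^4,\qquad\kappa=C_0M\lambda^{5/2},$$
*and let*
$$N\ge\frac{M^2P\lambda^7}{\alpha^4\varepsilon^2}.\tag{5.3}$$
*Then, with probability at least $1-\gamma$, every $\theta\in\Theta$ satisfies*
$$\|v_\theta-u\|_{H^1}\le\frac C\alpha\Big(\inf_{\theta'\in\Theta}\|v_{\theta'}-u\|_{H^1}+\sigma_K+\big(\mathcal L(\theta)-\inf_\Theta\mathcal L\big)^{1/2}\Big)+C\varepsilon .\tag{5.4}$$

The inequality in (B) holds for every linear equation satisfying (2.2) whose inf-sup constant on $H^1_0(\Omega)$ is at least $2\alpha$. This includes non-resonant Helmholtz problems.

Put $\eta=\alpha^2\varepsilon$. We first compare $\mathcal L$ with $J$.

**Lemma 5.2.** *Assume (2.2) and (5.1), choose the parameters as in Theorem 5.1, and fix $\theta_0\in\Theta$. With probability at least $1-\gamma$, all $\theta\in\Theta$ satisfy*
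$$\big|\mathcal L(\theta)-\mathcal L(\theta_0)-J(v_\theta)+J(v_{\theta_0})\big|\le C\eta\big(\|v_\theta-v_{\theta_0}\|_{H^1}+\eta\big).$$

*Proof.* Let $Z_\theta$ be one summand of (5.2). Note that $\ell\le C\lambda$.

*Clipping.* Take $k=12\lambda$. By Theorem 4.1(iii), we can fix $C_0\ge1$ so that $\|\Lambda F\|_{L^k}\le\kappa/e$ whenever $|F|\le M$. Then
$$\mathbb E|\Lambda F-T_\kappa(\Lambda F)|^2\le\kappa^{2-k}\,\mathbb E|\Lambda F|^k\le\kappa^2e^{-k}.$$
Using Remark 4.4, Cauchy–Schwarz and $M^2/\eta^2\le e^{4\lambda}$, we obtain
$$|\mathbb EZ_\theta-J(v_\theta)|\le4\kappa^2e^{-6\lambda}\le C\eta^2\qquad(\theta\in\Theta).\tag{5.5}$$

*Increments.* We have $|Z_\theta|\le3\kappa^2$. Put $E=F_\theta-F_{\theta'}$ and $H=D(v_\theta-v_{\theta'})$, so that $|E|\le|H|$ pointwise. Then
$$|Z_\theta-Z_{\theta'}|\le\kappa\big(|\Lambda E|+|\Lambda'E|+|\Lambda H|+|\Lambda'H|+2|H(x)|\big).$$
Theorem 4.1(iii) and (5.1) give, respectively,
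$$\|Z_\theta-Z_{\theta'}\|_{L^2}\le C\kappa\sqrt\lambda\,\|v_\theta-v_{\theta'}\|_{H^1},\tag{5.6}$$
$$|Z_\theta-Z_{\theta'}|\le2\kappa K|\theta-\theta'|_\infty\big(|\Lambda|+|\Lambda'|+1\big).\tag{5.7}$$

*A net.* Let $\rho=\gamma\eta^2/(\kappa K\sqrt{\lambda d})$. Choose a $\rho$-net $\Theta'\subset\Theta$ in the maximum norm, with $\log|\Theta'|\le P\log(3/\rho)\le CP\lambda$. Apply Theorem A.4 to $Z_\theta-Z_{\theta_0}$, using (5.6) and a union bound. With probability at least $1-\gamma/2$, all $\theta\in\Theta'$ satisfy
$$\big|\mathcal L(\theta)-\mathcal L(\theta_0)-\mathbb E(Z_\theta-Z_{\theta_0})\big|\le C\kappa\sqrt\lambda\,\|v_\theta-v_{\theta_0}\|_{H^1}\sqrt{\frac{P\lambda}N}+\frac{C\kappa^2P\lambda}N .$$
By (5.3), the right-hand side is at most $C\eta(\|v_\theta-v_{\theta_0}\|_{H^1}+\eta)$.

By Theorem 4.1(ii) and Markov's inequality, with probability at least $1-\gamma/2$,
$$\frac1N\sum_j\big(|\Lambda_j|+|\Lambda_j'|+1\big)\le\frac{C\sqrt{\lambda d}}\gamma .$$
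On this event, (5.7) shows that moving $\theta$ to a nearest point of $\Theta'$ changes both $\mathcal L(\theta)$ and $\mathbb EZ_\theta$ by at most $C\eta^2$. It changes $v_\theta$ by at most $K\rho\le\eta$ in $H^1$. Together with (5.5), this proves the lemma. ∎

*Proof of Theorem 5.1.* Choose $\theta_0$ so that $\|v_{\theta_0}-u\|_{H^1}$ is within $\eta$ of its infimum, and put
$$e_*=\|v_{\theta_0}-u\|_{H^1}+\sigma_K+\eta .$$
Since $\|F_u\|_2\le M+e_*$, the bounds (3.8) and the choice of $\delta$ give
$$J(u)+J(v_{\theta_0})\le Ce_*^2 .$$
We claim that
$$\alpha\|v_\theta-u\|_{H^1}\le C\big(J(v_\theta)^{1/2}+e_*\big)\qquad(\theta\in\Theta).\tag{5.8}$$

In case (A), this follows from (3.9). In case (B), let $w\in H^1_0(\Omega)$ be the Riesz representative of $R_\theta$. By Lemma A.5, $w\in\mathcal W_{K'}$ with $K'=4d^{3/2}K$. By (3.6) and Proposition 3.1(ii),
$$\|R_\theta\|_{-1}^2=\langle F_\theta,Dw\rangle\le\|F_\theta\|_\Phi\|R_\theta\|_{-1}+3MK'\sqrt\delta .$$
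The last term is at most $C\eta^2$, so $\|R_\theta\|_{-1}\le\|F_\theta\|_\Phi+C\eta$. By (3.7), $\operatorname{dist}(v_\theta-g,H_0^1)\le[G_\theta]+C\eta$. These two bounds give (5.8).

On the event of Lemma 5.2, squaring (5.8) yields
$$\alpha^2\|v_\theta-u\|_{H^1}^2\le C\big(\mathcal L(\theta)-\inf_\Theta\mathcal L\big)+Ce_*^2+C\eta\|v_\theta-u\|_{H^1}.$$
Solving this quadratic inequality, with $\eta/\alpha^2=\varepsilon$, gives (5.4). ∎

**Remark 5.3.** The number of points depends on $K$ only through $\log K$, so $K$ can be increased to reduce $\sigma_K$. In two situations, $\sigma_K$ is at most the best approximation error and can be dropped from (5.4).

- The boundary condition is built into the trial class, with $v_\theta-g\in\mathcal W_K$ for all $\theta$.
- The domain is convex and $|(1-\Delta)(v_\theta-g)|\le K/(4d^{3/2})$ for all $\theta$. By Lemma A.5, the projection of $v_\theta-g$ onto $H_0^1(\Omega)$ then lies in $\mathcal W_K$. Its distance to $u-g$ is at most $\|v_\theta-u\|_{H^1}$.

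For a tanh network with $L$ hidden layers of width $r\ge d$, whose weights, biases and inputs are bounded by $B_0\ge1$, the chain rule gives the last condition of (5.1) with $\log K\le CL\log(2rB_0)$. The set $\Theta$ then consists of the rescaled parameters for which the first two conditions hold.

### 5.2. Optimality of the number of points

The following argument is of the kind used for Monte Carlo lower bounds [17]. Let $P\ge16$ and $\Omega=(0,P)$, and consider
$$-u''+u=f,\qquad u\in H_0^1(\Omega),\qquad|f|\le1 .$$
Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi|,|\phi'|,|\phi-\phi''|\le1/2$. Take
$$v_\theta=\sum_{i=1}^P\theta_i\,\phi(\cdot-i+1),\qquad\theta\in[-1,1]^P .$$
Theorem 5.1(A) applies with $\alpha=K=1$ and $M=2$, and $v_\theta\in\mathcal W_1$.

**Proposition 5.4.** *Let $C_1\ge1$ and $0<\varepsilon\le c$. Suppose that a randomised, possibly adaptive algorithm uses at most $n$ point values of $f$. Suppose also that, for every measurable $|f|\le1$, it returns $\hat u$ satisfying*
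$$\|\hat u-u\|_{H^1}\le C_1\inf_\theta\|v_\theta-u\|_{H^1}+\varepsilon$$
*with probability at least $3/4$. Then $n\ge cP/\varepsilon^2$.*

*Proof.* Put $s=5\varepsilon/\|\phi\|_{H^1(0,1)}\le1$. By the Gilbert–Varshamov bound, $\{-s,s\}^P$ contains at least $e^{P/8}$ vectors that differ pairwise in at least $P/4$ coordinates. The corresponding functions $v_\theta$ are $5\varepsilon$-separated in $H^1$. Draw $\theta$ uniformly from these vectors.

Partition $\Omega$ into short equal intervals. On each interval, independently, let $f$ be $\pm1$ with mean equal to the average of $v_\theta-v_\theta''$ there. As the intervals shrink, $f-(v_\theta-v_\theta'')$ stays bounded, and its pairing with any fixed $L^2$ function tends to zero in mean square. Since $L^2$ embeds compactly in $H^{-1}$, it follows that $\|u-v_\theta\|_{H^1}\to0$ in probability.

For a fine enough partition, we thus have $\|u-v_\theta\|_{H^1}\le\varepsilon/(1+C_1)$ with probability at least $0.99$. Then $\|\hat u-v_\theta\|_{H^1}\le2\varepsilon$ with probability at least $0.74$, and in that event $\hat u$ identifies $\theta$.

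Each query reveals at most one new sign, whose mean is at most $s/2$ in absolute value. Its relative entropy with respect to a fair sign is at most $s^2/4$. By the chain rule, the observations carry at most $ns^2/4$ nats of information about $\theta$. Fano's inequality gives
$$ns^2/4+\log2\ge0.74\,P/8,$$
which proves the claim because $P\ge16$. ∎

## 6. Discussion

The identity (1.1) removes the supremum from the dual norm. The construction above also removes the eigenfunctions and the grid. Under the assumptions of Theorem 5.1, training in the natural weak norms takes, up to logarithms, as many evaluations of the equation as a noisy regression with the same number of parameters. The points and weights depend only on $\Omega$ and $\delta$, so they can be reused for other equations and trial classes.

### 6.1. Limitations

The cost of sampling the weights is polynomial in $d$, $K$, $M$, $1/\alpha$ and $1/\varepsilon$, but the exponents are large and we have not optimised them. Sampling requires uniform points in $\Omega$ and a test of the distance to its boundary. The boundary data must be given through an extension $g$ whose value and gradient can be evaluated in $\Omega$.

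The quantities $P$, $M$, $K$ and $\alpha$ may themselves depend on $d$ in a particular problem. The bound $M$ has to hold over the whole trial class. On an arbitrary domain we give no rate for $\sigma_K$ outside the first case of Remark 5.3.

The empirical loss (5.2) is not a sum of squares, and we have not studied its optimisation or tested it numerically.

### 6.2. Future research

The main practical question is whether the weights can be sampled in time polylogarithmic in $1/\delta$ on regular domains. It would also be useful to have a version of Lemma 4.2 for reflected walks, with a view to Neumann conditions, and to treat indefinite equations quantitatively beyond convex domains.

## Appendix A. Auxiliary results

We use the following four published results.

**Theorem A.1** ([20, Chapter III], [18, Chapter 3]). *Let $e^{-tB}$ be a strongly continuous semigroup of self-adjoint, positivity-preserving operators on $L^2$ that contracts every $L^p$. For $1<p<\infty$, it extends to an analytic family of contractions of $L^p$ on the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$.*

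**Theorem A.2** ([2]). *For $1<p\le2$ and $f,f'\in L^p$,*
$$\|f\|_p^2+(p-1)\|f'\|_p^2\le\tfrac12\big(\|f+f'\|_p^2+\|f-f'\|_p^2\big).$$

**Theorem A.3** (Rosenthal's inequality, [12]). *For independent real random variables $Y_i$ and $k\ge2$,*
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_{L^k}\le Ck\Big[\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|Y_i|^k\Big)^{1/k}\Big].$$

**Theorem A.4** (Bernstein's inequality, [3, Chapter 2]). *Let $Y_1,\dots,Y_N$ be independent copies of $Y$, with $|Y|\le b$. For $s>0$, with probability at least $1-2e^{-s}$,*
$$\Big|\frac1N\sum_iY_i-\mathbb EY\Big|\le C\Big(\|Y\|_{L^2}\sqrt{\frac sN}+\frac{bs}N\Big).$$

We also need a standard gradient bound, with its dependence on the dimension made explicit.

**Lemma A.5.** *Let $\Omega$ be convex, and let $w\in H_0^1(\Omega)$ satisfy $|w-\Delta w|\le K$. Then $w\in\mathcal W_{4d^{3/2}K}$.*

*Proof.* Let $p(x)$ be the distance from $x\in\Omega$ to a supporting hyperplane of $\Omega$. Then $(1-\Delta)(1-e^{-p})=1$, so the maximum principle gives $|w|\le K(1-e^{-p})$. Hence
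$$|w(x)|\le Kr(x),\qquad r(x):=\min\big(1,\operatorname{dist}(x,\partial\Omega)\big),$$
and $|\Delta w|\le2K$.

The interior estimate [9, (3.15)], applied after mollification on a cube of half-side $\rho$ centred at $x$, reads
$$|\nabla w(x)|\le\frac d\rho\sup|w|+\frac\rho2\sup|\Delta w| .$$
The suprema are over the cube, which we orient along $\nabla w(x)$. Take $\rho=r(x)/(2\sqrt d)$. On this cube $|w|\le\frac32Kr(x)$, so $|\nabla w(x)|\le4d^{3/2}K$.

The extension of $w$ by zero is continuous, and therefore Lipschitz with the same constant. Finally, for every Lipschitz $\varphi$ vanishing outside $\Omega$,
$$|\langle Dw,D\varphi\rangle|=|\langle w-\Delta w,\varphi\rangle|\le K\|\varphi\|_\infty .\qquad∎$$
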